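# On what cross-validation selects in the penalised skew normal model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalty coefficient in penalised skew normal estimation can be fixed by bias correction or, as Zhang and Wang (2024) propose, chosen by cross-validation. We ask how the two choices are related. We show that $K$-fold cross-validation asymptotically performs a Student $t$ test of symmetry. If the test accepts, it returns the normal fit. If the test rejects, it selects *twice* the coefficient that would remove the jackknife bias of the fitted penalty, or zero when that bias is negative. This holds uniformly across the singular point of the model, apart from an event of limiting probability $O(K3^{-K})$, which is below $0.0007$ for ten folds. Near symmetry the bias is negative, so there is no partial shrinkage. In particular, on a fixed neighbourhood of symmetry, leave-one-out cross-validation returns exactly the maximum likelihood fit selected by AIC, with probability tending to one.

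## 1. Introduction

Estimated skewness is often the feature by which data sets are compared. Zhang and Wang (2024), for example, group anti-cancer drugs by skew normal fits to their log-IC50 measurements. The fits are penalised, and the data choose the strength of the penalty. To interpret such an analysis, one needs to know what a fitted skewness of zero means and how far the non-zero values have been moved.

The skew normal family of Azzalini (1985) has two well-known difficulties. Its Fisher information is singular at symmetry, where the maximum likelihood estimator (MLE) of the shape $\alpha$ converges at rate $n^{-1/6}$ (Rotnitzky et al., 2000; Chiogna, 2005). The MLE can also be infinite. Azzalini and Arellano-Valle (2013) therefore penalised the likelihood, with a coefficient $\lambda\approx0.876$ derived from the bias correction of Firth (1993). Zhang and Wang (2024) replaced this constant by a cross-validated value $\lambda_{cv}$, arguing that the coefficient should grow as $\alpha$ approaches zero. They obtained $\lambda_{cv}=o_p(\sqrt n)$ for $\alpha\ne0$. They also stated that, suitably tuned, the estimator recovers $\alpha=0$ with probability tending to one. Their comparison raises a question: *is cross-validation itself making a bias correction, and if so, which one?*

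Two lines of earlier work are close to this question. The first concerns a finite list of regular models. There leave-one-out cross-validation behaves like AIC (Stone, 1977), and the multifold version involves the constant $(2K-1)/(K-1)$ (Zhang, 1993; Shao, 1997). Xu, Zheng and Yang (2026) give fixed-$K$ limit laws for comparing two close procedures. The second concerns continuous tuning in regular models. Watanabe (2015) expands Bayesian leave-one-out cross-validation to second order in the prior, and finds that the selected hyperparameter has a deterministic limit. Mu, Chen and Ljung (2021) treat regularised least squares, and Dæhlen, Hjort and Hobæk Haff (2026) give a first-order theory for smooth tuning problems. Neither line covers the present problem, where the criterion is minimised over a continuum and the fits jump as $\lambda$ varies.

We make two contributions. First, away from symmetry, we show for every number of folds that $\lambda_{cv}$ is twice the bias-removing coefficient, truncated at zero. For leave-one-out at fixed $\alpha\neq0$, the existence of a limit is the plug-in analogue of Watanabe's result. What is new is the doubling law and its validity down to the singularity. Second, near symmetry, we show that the continuum of candidate fits collapses to its two ends, and that a $t$ test decides between them. The coefficient is thus switched off at small detectable skewness, where it was expected to be largest. Ten-fold cross-validation recovers $\alpha=0$ with asymptotic probability between $0.819$ and $0.821$.

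Section 2 defines the estimators and Section 3 states the theory. Section 4 gives a tuning algorithm that needs no search, Section 5 evaluates the constants, and Section 6 concludes. All proofs are in the Appendix.

## 2. Methodology

### 2.1. Location-scale model

Let $X$ have density $2\phi(x)\Phi(\alpha x)$, and write $\alpha=\sinh\theta$ as in Zhang and Wang (2024). We observe $n$ independent copies of
$$Y=\mu+e^{\tau}(X-EX)/\operatorname{sd}(X).$$
Put $\gamma=\theta^3$ and $\beta=(\mu,\tau,\gamma)$. This is a version of Azzalini's centred parametrisation: as $\theta\to0$, Pearson's skewness is asymptotic to $k_3\gamma$, where $k_3=(4/\pi-1)\sqrt{2/\pi}$.

Estimation is over a fixed compact box $\Omega$ whose $\gamma$-side has $0$ in its interior. The true value $\beta_n$, with shape $\theta_n$, may vary with $n$ in a compact subset $\Omega_0$ of the interior of $\Omega$. We write $f$ for the density, $\ell=\log f$, $\nabla$ for differentiation in $\beta$, and $s=\nabla\ell$. Let $I(\beta)=E_\beta[ss^T]$ and, for $\theta\neq0$, $J(\beta)=E_\beta[\nabla^3\ell]$.

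### 2.2. Maximum penalised likelihood estimation

The penalty $p(\theta)$ is assumed throughout to satisfy
$$p\in C^3,\qquad p(0)=p'(0)=0,\qquad p''(0)>0,\qquad \theta p'(\theta)>0\quad(\theta\ne0).$$
This covers the hyperbolic penalty $\alpha^2$, the ridge penalty $\theta^2$ and the log-Cauchy penalty $\log(1+0.856\alpha^2)$. Let $L$ be the log-likelihood and $\hat\beta_\lambda$ a global maximiser of $L-\lambda p$. The MLE is $\hat\beta=\hat\beta_0$.

### 2.3. Multifold cross-validation

Split the sample into $K$ folds of size $m=n/K$, where $3\le K\le n$ may depend on $n$. Let $L_j$ be the log-likelihood of fold $j$. Let $\hat\beta_{-j,\lambda}$ maximise $L-L_j-\lambda p$, and put $\hat\beta_{-j}=\hat\beta_{-j,0}$. For a fixed $\omega_0>0$, the criterion is
$$\mathrm{CV}(\lambda)=-\sum_{j=1}^KL_j(\hat\beta_{-j,\lambda}),\qquad 0\le\lambda\le\omega_0n .$$
Ties between training fits are resolved in favour of the smaller criterion, which makes $\mathrm{CV}$ lower semicontinuous. We take $\lambda_{cv}$ to be its largest minimiser, and write $\hat\beta_{cv}=\hat\beta_{\lambda_{cv}}$.

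### 2.4. Bias-removing coefficients

For $\theta\ne0$, put $a=I^{-1}\nabla p$ and
$$v(\theta)=\nabla p^TI^{-1}\nabla p,\qquad b(\theta)=\tfrac12\operatorname{tr}\{I^{-1}(\nabla^2p+J[a])\}+E_\beta[s^TI^{-1}(\nabla^2\ell)a],\tag{1}$$
where $J[a]$ is the contraction of $J$ with $a$. Then $v/n$ is the asymptotic variance of $p(\hat\theta)$, and $b/n$ is its bias in the sense of Cox and Snell (1968). Neither depends on $(\mu,\tau)$.

To first order, penalisation lowers $p(\hat\theta)$ by $\lambda v/n$. The coefficient that removes the bias is therefore
$$\lambda_B(\theta)=b(\theta)/v(\theta).$$
This is Firth's principle, applied to $p(\theta)$ in place of $\alpha$. Its empirical version uses the jackknife of Quenouille (1956) on the same folds:
$$B_n=\frac{K-1}K\sum_j\{p(\hat\theta_{-j})-p(\hat\theta)\},\qquad V_n=\frac{v(\hat\theta)}n,\qquad\lambda_J=\frac{B_n}{V_n}.$$
We also need the jackknife $t$ statistic for symmetry and a critical value,
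$$t_n^2=\frac{\hat\gamma^2}{\frac{K-1}K\sum_j(\hat\gamma_{-j}-\hat\gamma)^2},\qquad c_K=\frac{2K-1}{K-1}.$$
Both $\lambda_J$ and $t_n^2$ involve only unpenalised fits.

## 3. Asymptotic theory

We begin with the sign of the bias. Let $\Xi$ have density proportional to $\phi^2/\Phi$, put $\tilde\Xi=\Xi-E\Xi$, and define
$$c_\infty=\tfrac12E\big[\Xi\tilde\Xi\,(1+\tilde\Xi^2/\operatorname{var}\Xi)\big]-\tfrac12\approx1.10 .$$

**Proposition 3.1.** *(i) As $\theta\to0$, $p(\theta)\lambda_B(\theta)\to-1/4$.*

*(ii) As $|\theta|\to\infty$, $2\lambda_B(\theta)$ is asymptotic to $c_\infty$ for the log-Cauchy penalty, to $c_\infty/|\theta|$ for the ridge penalty, and to $(c_\infty+1)/\alpha^2$ for the hyperbolic penalty.*

Both signs therefore occur for each of the three penalties. The first theorem covers all shapes that can be consistently distinguished from zero. We write $x^+=\max(x,0)$.

**Theorem 3.1.** *Suppose that $n\theta_n^6\to\infty$. Then $t_n^2\to\infty$ in probability, and*
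$$\lambda_{cv}=2\lambda_J^++o_p(1),\qquad p(\hat\theta_{cv})=p(\hat\theta)-2B_n^++o_p(1/n).$$
*Moreover:*

*(i) If $\theta_n\to0$, then $P(\lambda_{cv}=0)\to1$.*

*(ii) If $\theta_n\to\theta_0\neq0$ and $K\to\infty$, then $\lambda_{cv}\to2\lambda_B(\theta_0)^+$ in probability. If also $\lambda_B(\theta_0)<0$, then $P(\lambda_{cv}=0)\to1$.*

*(iii) If $\theta_n\to\theta_0\ne0$ and $K$ is fixed, then $\lambda_J$ converges in law to a variable with mean $\lambda_B(\theta_0)$.*

In case (ii), the bias term $b/n$ of the fitted penalty becomes $(b-2b^+)/n=-|b|/n$. Cross-validation leaves a negative bias alone and reflects a positive one. It never reduces its size.

Near symmetry, $p$ is approximately proportional to $|\gamma|^{2/3}$, so the fits behave like the bridge thresholding rules of Knight and Fu (2000). Let $u_j$ and $T_j$ be the standardised unpenalised and penalised estimates of $\gamma$ from training set $j$. We shall see that the cross-validated gain over the normal fit is asymptotically proportional to
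$$G(u,T)=\sum_jT_j(2u_j-T_j)-2\sum_{i<j}(u_i-u_j)(T_i-T_j).$$
Let $\bar u_{(j)}$ be the mean of the entries other than $u_j$. Call $u_j$ *isolated* if
$$\sum_{i\ne j}(u_i-\bar u_{(j)})^2\le\tfrac18(u_j-\bar u_{(j)})^2 .$$
The next result is deterministic. It says that an intermediate penalty can win only when one fold is a gross outlier.

**Proposition 3.2.** *Let $u\in\mathbb R^K$ and $\nu\ge0$, and let each $T_j$ maximise $-\frac12(x-u_j)^2-\nu|x|^{2/3}$ over $x$.*

*(i) If $T$ has entries of both signs, then $G(u,T)<0$.*

*(ii) If $\nu>0$, $T\ne0$ and $u$ has no isolated entry, then $G(u,T)<\max\{0,G(u,u)\}$.*

Some exception is needed in (ii), as $u=(1,\dots,1,0.26)$ and $T=(\frac12,\dots,\frac12,0)$ show. Write $\mathrm{St}_d$ for a Student variable with $d$ degrees of freedom, and put
$$\varepsilon_K=K\,P\Big\{\mathrm{St}_{K-2}^2\ge\frac{8(K-1)(K-2)}K\Big\}\le K\Big(\frac K{9K-8}\Big)^{K/2-1}=O(K3^{-K}).$$

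**Theorem 3.2.** *Suppose that $k_3\theta_n^3\sqrt{n/6}\to h\in\mathbb R$. With probability at least $1-\varepsilon_K-o(1)$, one of the following holds:*

*(a) $t_n^2<c_K$ and $\hat\theta_{cv}=0$;*

*(b) $t_n^2>c_K$, $\lambda_J<0$ and $\lambda_{cv}=0$.*

*For fixed $K$, $t_n^2$ converges in law to the square of a Student variable with $K-1$ degrees of freedom and noncentrality $h$. If $K\to\infty$, it differs by $o_p(1)$ from the likelihood ratio statistic for $\theta=0$, and converges in law to $N(h,1)^2$.*

The two theorems combine into a description that needs no knowledge of the regime.

**Theorem 3.3.** *(i) For $\epsilon>0$, let $\mathcal E_n$ be the event*
$$\{t_n^2<c_K,\ \hat\theta_{cv}=0\}\ \cup\ \{t_n^2>c_K,\ |\lambda_{cv}-2\lambda_J^+|<\epsilon\}.$$
*For any sequence $K=K_n$, we have $\inf_{\beta\in\Omega_0}P_\beta(\mathcal E_n)\ge1-\varepsilon_K-o(1)$.*

*(ii) Let $\hat\beta_{AIC}$ be the normal or the skew normal MLE, whichever has the smaller AIC. There is a $\bar\theta>0$, depending only on the penalty, such that whenever $K\to\infty$,*
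$$\inf_{\beta\in\Omega_0,\ |\theta|\le\bar\theta}P_\beta(\hat\beta_{cv}=\hat\beta_{AIC})\to1 .$$

## 4. A search-free algorithm

Theorem 3.3 gives a procedure that asymptotically reproduces cross-validation, outside the exceptional event, without a grid of coefficients.

**Step 1.** Compute the MLE on the full sample and on the $K$ training sets.

**Step 2.** If $t_n^2\le c_K$, return the normal fit.

**Step 3.** Otherwise, return the penalised fit with coefficient $2\lambda_J^+$.

At most $K+2$ fits are needed. To remove a positive bias instead of reflecting it, use $\lambda_J^+$ in Step 3, or equivalently halve $\lambda_{cv}$.

## 5. Numerical results

The values below are evaluations of the limiting formulae, not simulations.

### 5.1. Probability of exact recovery

For normal data, every limit point of $P(\hat\theta_{cv}=0)$ lies within $\varepsilon_K$ of $P(\mathrm{St}_{K-1}^2<c_K)$.

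| $K$ | 5 | 10 | 20 | $\infty$ |
|---|---|---|---|---|
| $P(\mathrm{St}_{K-1}^2<c_K)$ | 0.7920 | 0.8198 | 0.8318 | 0.8427 |
| upper bound on $\varepsilon_K$ | 0.12 | 0.0007 | $10^{-7}$ | 0 |

The ten-fold procedure of Zhang and Wang is thus a test of symmetry at level about 18%. This also accounts for the filtering of weak skewness that they observed. At $\alpha=1$ Pearson's skewness is $0.137$, so $n=400$ corresponds to $h\approx1.1$, and the limiting test accepts more often than not.

### 5.2. The coefficient at strong skewness

By quadrature, $\Xi$ has mean $-0.659$, and its central moments of orders two to four are $0.787$, $-0.072$ and $1.848$. These give $c_\infty\approx1.10$. With the log-Cauchy penalty, the limiting leave-one-out coefficient is therefore zero for small $\alpha\neq0$ and approaches $1.10$ as $|\alpha|\to\infty$. Compared with the constant $0.876$, cross-validation penalises weak skewness less and strong skewness more.

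## 6. Discussion and Conclusion

Information criteria, bias correction and cross-validation are closely linked in the skew normal model. Cross-validation applies a studentised form of the first and then twice the second. The singularity is what forces the agreement with AIC. It makes every penalty that is quadratic in $\alpha$ concave on each side of zero in the regular coordinate $\gamma$, and concavity makes the bias negative.

The proof of the doubling law at a fixed $\theta_0\ne0$ uses only smoothness, moment bounds, identifiability, non-singular information and $\nabla p\neq0$. It is not special to the skew normal family.

We have assumed a correct model and a bounded shape, so the results do not describe shapes that diverge with $n$. We have also not determined whether $\lambda_B$ changes sign only once on $(0,\infty)$.

## Appendix A. Proofs

### A.1. Preliminaries

Each assertion may be proved along subsequences. We therefore assume that $\beta_n\to\beta_*$, and that each of $K$ and $m$ is constant or tends to infinity. In asymptotic statements, $I$ means $I(\beta_*)$ and $E$ is expectation under $\beta_n$. All $o_p$ and $O_p$ terms are uniform in the fold, in the choice of maximisers, and in the other variables over their stated ranges.

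**Smoothness.** The standardised skew normal law has cumulant generating function $z^2/2+k_3\theta^3z^3/6+O(\theta^4)$. Hence the first two $\theta$-derivatives of $f$ vanish at $\theta=0$. With $\psi=(\mu,\tau,\theta)$ and $z=e^{-\tau}(y-\mu)$, Taylor's formula gives
$$\ell(y;\psi)=\ell(y;\mu,\tau,0)+\theta^3g(y;\psi),\qquad g(y;\mu,\tau,0)=k_3(z^3-3z)/6 .$$
All $\psi$-derivatives of $g$ are bounded on $\Omega$ by polynomials in $|y|$, because the derivatives of $\log\Phi$ have polynomial growth.

Since $\partial_\gamma=(3\theta^2)^{-1}\partial_\theta$, we have $\partial_\gamma\ell=g+\theta\,\partial_\theta g/3$. So $\ell$ is $C^1$ in $\beta$, and $s$ is smooth in $\psi$. The functions $\theta^2\nabla^2\ell$ and $\theta^5\nabla^3\ell$ have polynomial envelopes, and Bartlett's third identity gives $J=O(\theta^{-2})$.

The matrix $I(\beta)$ is continuous and positive definite. At $\theta=0$ it equals $\operatorname{diag}(e^{-2\tau},2,k_3^2/6)$. Elsewhere, with $H=\phi/\Phi$, the scores span the same space as
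$$x-\alpha H(\alpha x),\qquad x^2-1-\alpha xH(\alpha x),\qquad xH(\alpha x).$$
Letting $\alpha x\to\infty$ shows that these are linearly independent.

From $Es(\beta)=\int s(\beta)(f_{\beta_n}-f_\beta)$ we get $Es(\beta)=-\{I+o(1)\}(\beta-\beta_n)$ as $\beta\to\beta_*$. The first three moments identify $\beta$. By compactness, $E\ell(\beta)-E\ell(\beta_n)\le-c|\beta-\beta_n|^2$ on $\Omega$, for some $c>0$ and all large $n$.

The penalty satisfies $|p_\gamma|\asymp|\theta|^{-1}$, $p_{\gamma\gamma}=O(\theta^{-4})$ and $p_{\gamma\gamma\gamma}=O(|\theta|^{-7})$. As $\gamma\to0$,
$$p\sim\tfrac12p''(0)|\gamma|^{2/3},\qquad\gamma p_\gamma/p\to\tfrac23,\qquad\gamma p_{\gamma\gamma}/p_\gamma\to-\tfrac13.\tag{2}$$

**Fluctuations.** Let $\xi_j$ be the $C^2$ norm in $\psi$ of $m^{-1/2}(\nabla L_j-E\nabla L_j)$, and let $\xi_0$ be its full-sample analogue. The Sobolev embedding $W^{3,4}\subset C^2$ in dimension three, with the fourth moment bound for centred sums, gives $E\xi_j^4\le C$. Put $\zeta_j=1+\xi_0+\xi_j$. Then $\sum_j\zeta_j^2=O_p(K)$ and $\max_j\zeta_j=O_p(K^{1/4})$.

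Define $R_j=(KL_j-L)/(K-1)$. Then $ER_j=0$ and $\sum_jR_j=0$, and $\hat\beta_{-j,\lambda}$ maximises
$$L-R_j-\kappa p,\qquad\kappa=\lambda K/(K-1).$$
By the definition of $\zeta_j$,
$$\begin{aligned}|\nabla R_j|+\theta^2|\nabla^2R_j|+|\theta|^5|\nabla^3R_j|&\le C\sqrt m\,\zeta_j,\\ |\nabla R_j(\beta)-\nabla R_j(\beta')|&\le C\sqrt m\,\zeta_j|\beta-\beta'|^{1/3}.\end{aligned}\tag{3}$$
The same bounds hold for $L_j-EL_j$, and for $L-EL$ with $\sqrt n\,\xi_0$ on the right. Consequently, for $0\le t\le1$ and $\beta\in\Omega$,
$$(L-tR_j)(\beta)-(L-tR_j)(\beta_n)\le O_p(\sqrt n)|\beta-\beta_n|-cn|\beta-\beta_n|^2.\tag{4}$$
In particular $\hat\beta-\beta_n=O_p(n^{-1/2})$.

Put $S_j=m^{-1/2}\nabla L_j(\beta_n)$. For fixed $M$ and $|\beta-\beta_n|\le Mn^{-1/2}$,
$$\nabla L=-nI(\beta-\hat\beta)+o_p(\sqrt n),\qquad\nabla L_j=\sqrt m\{S_j+o_p(\zeta_j)\}-mI(\beta-\beta_n).\tag{5}$$
Thus $\sqrt n(\hat\beta-\beta_n)$ is asymptotically $N(0,I^{-1})$. If also $|\theta|\ge n^{-1/6}/M$, then
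$$\nabla^2L=-n\{I+o_p(1)\},\qquad\nabla^3L=nJ(\beta)+O_p(\sqrt n|\theta|^{-5}).\tag{6}$$
Here we used that replacing $\beta_n$ by $\beta$ changes the mean of a polynomially bounded function by $O(|\beta-\beta_n|)$. The first two rows of $\nabla^2\ell$ are smooth in $\psi$, so for these rows (6) needs no restriction on $\theta$.

If $n\theta_n^6$ is bounded, put $\beta^\circ=(\mu_n,\tau_n,0)$. A maximiser of $L-tR_j-\kappa p$ gives $L-tR_j$ at least its value at $\beta^\circ$. By (3)–(5), all such maximisers, for all $\kappa\ge0$, are then within $O_p(n^{-1/2})$ of $\beta_n$.

**Optimism.** Adding the inequalities that define $\hat\beta_\lambda$ and $\hat\beta_{-j,\lambda}$ as maximisers gives the familiar bound
$$D_j(\lambda):=L_j(\hat\beta_\lambda)-L_j(\hat\beta_{-j,\lambda})\ge0,\qquad\mathrm{CV}(\lambda)=-L(\hat\beta_\lambda)+\sum_jD_j(\lambda).\tag{7}$$

### A.2. The slope of the criterion

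**Lemma A.1.** *Put $\rho=|\hat\theta|$. Suppose that either*

*(a) $n\theta_n^6\to\infty$ and $\Lambda_n=M\sqrt n|\theta_n|$, or*

*(b) $n\theta_n^6$ is bounded, $K\to\infty$ and $\Lambda_n=o(n^{1/3})$.*

*Then, with probability tending to one, $\mathrm{CV}$ is differentiable on $[0,\Lambda_n]$, and on that interval*
$$(1-1/K)^2\,\mathrm{CV}'(\lambda)=\lambda V_n\{1+o_p(1)\}-2B_n+o_p(n^{-1}\rho^{-4}).\tag{8}$$
*If $\theta_n\to0$, then $n\rho^4B_n$ converges in law to a strictly negative variable. If $\theta_n\to\theta_0\ne0$, then $nB_n$ converges in law to a variable with mean $b(\theta_0)$, which is constant if $K\to\infty$.*

*Proof.* Consider $F=L-tR_j-\kappa p$ for $0\le t\le1$ and $0\le\kappa\le2\Lambda_n$.

*Localisation.* In case (a), the inequality $|\theta^3-\theta_n^3|\ge\frac14|\theta-\theta_n|(|\theta|+|\theta_n|)^2$ gives $|p(\theta)-p(\theta_n)|\le C|\gamma-\gamma_n|/|\theta_n|$. By (4), every maximiser of $F$ is within $O_p(n^{-1/2})$ of $\hat\beta$. In case (b), $tR_j+\kappa p$ oscillates by $o_p(1)$ on root-$n$ neighbourhoods of $\beta_n$. By (5), every maximiser is within $o_p(n^{-1/2})$ of $\hat\beta$.

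In both cases $n^{-1/2}=O_p(\rho^3)$ and $\Lambda_n=o_p(n\rho^4)$, and the maximisers are interior to a ball on which $\theta/\hat\theta=1+o_p(1)$. On this ball, (3) and (6) give
$$A:=-\nabla^2F=n\{I+o_p(1)\},\qquad\nabla^3F=n\{J(\hat\beta)+o_p(\rho^{-3})\}.$$
So the maximiser $\beta_j(t,\kappa)$ is unique and $C^2$, with
$$d:=\partial_t\beta_j=-A^{-1}\nabla R_j,\qquad\partial_\kappa\beta_j=-A^{-1}\nabla p.\tag{9}$$

*An exact identity.* Let $\pi_j(t,\kappa)=p(\beta_j(t,\kappa))$ and $\Pi=\sum_j\pi_j$. At $t=1$, stationarity gives $\nabla L_j=\nabla R_j+\kappa\nabla p/K$. Hence, by the symmetry of $A$,
$$\frac{d\,\mathrm{CV}}{d\kappa}=\sum_j\Big(\nabla R_j+\frac\kappa K\nabla p\Big)^TA^{-1}\nabla p=\frac\kappa K\sum_j\nabla p^TA^{-1}\nabla p-\partial_t\Pi(1,\kappa).\tag{10}$$
The first term on the right is $\kappa V_n\{1+o_p(1)\}$. At $t=0$ the maximiser does not depend on $j$, so $\sum_jR_j=0$ gives $\partial_t\Pi(0,\kappa)=0$.

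*The factor two.* Differentiating the stationarity equation again gives
$$\partial_t^2\pi_j=\nabla^2p[d,d]+(A^{-1}\nabla p)^T\{\nabla^3F[d,d]-2(\nabla^2R_j)d\}.$$
Let $w_j=I^{-1}\nabla R_j(\hat\beta)$, so that $nd=-w_j+o_p(\sqrt m\,\zeta_j)$. With all functions evaluated at $\hat\beta$,
$$n^2\partial_t^2\pi_j=\nabla^2p[w_j,w_j]+J[a,w_j,w_j]+2\nabla^2R_j[a,w_j]+o_p(m\zeta_j^2\rho^{-4}).\tag{11}$$
If $\theta_n\to\theta_0\ne0$, this follows from continuity and (3). If $\theta_n\to0$, the first term is handled by (2). The other two terms, and the terms they replace, are then $o_p(m\zeta_j^2\rho^{-4})$.

Summing over $j$ gives $\partial_t^2\Pi=W+o_p(n^{-1}\rho^{-4})$, where $W$ does not depend on $(t,\kappa)$. Up to errors of the same order,
$$\partial_t\Pi(1,\kappa)=W,\qquad\frac K{K-1}B_n=\Pi(1,0)-\Pi(0,0)=\frac W2 .$$
Substitution in (10) proves (8).

*Limits.* We have $\nabla R_j(\hat\beta)=\frac K{K-1}\sqrt m\{S_j-\bar S+o_p(\zeta_j)\}$. If $\theta_n\to0$, then (11) gives
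$$2nB_n=p_{\gamma\gamma}(\hat\gamma)\Big[\frac1{K-1}\sum_j\{I^{-1}(S_j-\bar S)\}_3^2+o_p(1)\Big].$$
The bracket tends to a positive constant if $K\to\infty$, and to a scaled $\chi^2_{K-1}$ variable otherwise. Also $\rho^4p_{\gamma\gamma}(\hat\gamma)\to-p''(0)/9$.

If $\theta_n\to\theta_0\ne0$, then (11) shows that $2nB_n$ is, up to $o_p(1)$, the trace of the sample covariance across folds of the normalised fold sums of
$$I^{-1}s\qquad\text{and}\qquad(\nabla^2p+J[a])I^{-1}s+2(\nabla^2\ell)a .$$
By (1), the population value tends to $2b(\theta_0)$. The claim follows from the law of large numbers if $K\to\infty$, and from the central limit theorem if $K$ is fixed. ∎

### A.3. Proof of Proposition 3.1

By (1), $b=\frac12(I^{-1})_{33}\,p_{\gamma\gamma}+O(|\theta|^{-3})$ and $v=(I^{-1})_{33}\,p_\gamma^2$. By (2), $pp_{\gamma\gamma}/p_\gamma^2\to-1/2$. This proves (i).

For (ii), Bartlett's identity turns (1) into
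$$2b=\operatorname{tr}(I^{-1}\nabla^2p)-\sum_{i,j,k}(I^{-1})_{ij}\,a_k\,\Gamma_{ijk},\qquad\Gamma_{ijk}=\int s_k\,\partial_i\partial_jf .$$
By the chain rule, this expression and $v$ are invariant under reparametrisation. By symmetry we may take the true shape to be $1/\epsilon\to+\infty$. Write the density as
$$\frac2\omega\,\phi\Big(\frac{y+\epsilon\chi_0/\chi_1}\omega\Big)\Phi(\chi_0+\chi_1y/\epsilon),$$
with true value $(\chi_0,\chi_1,\omega)=(0,1,1)$. Then $\alpha=\chi_1\omega/\epsilon$.

The variable $u=y/\epsilon$ has density $2\epsilon\phi(\epsilon u)\Phi(u)$. With $x=(1,u)^T$, the first and second $\chi$-derivatives of the factor $\Phi$, divided by $\Phi$, are $H(u)x$ and $-uH(u)xx^T$. Every $\chi$-derivative of the other factor carries a factor $\epsilon$. Every term containing $H(u)$ has expectation $O(\epsilon)$.

Put $\epsilon'=\epsilon\sqrt{2/\pi}\int\phi^2/\Phi$ and $\mathbf x=(1,\Xi)^T$. Dominated convergence gives
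$$I_{\chi\chi}=\epsilon'\{E[\mathbf x\mathbf x^T]+o(1)\},\qquad\Gamma_{\chi\chi\chi}=-\epsilon'\{E[\Xi\,\mathbf x^{\otimes3}]+o(1)\}.$$
Entries of $I$ and $\Gamma$ with mixed indices are $O(\epsilon)$, while $I_{\omega\omega}=2$ and $\Gamma_{\omega\omega\omega}=O(1)$. Thus only the $\chi\chi$ block of $I^{-1}$ is unbounded.

Let $b_q$ and $v_q$ be the quantities (1) for the function $q=\log\alpha$. Terms with an index $\omega$ contribute $O(1)$ to each. With $\Sigma=E[\mathbf x\mathbf x^T]$, we have
$$\mathbf x^T\Sigma^{-1}\mathbf x=1+\tilde\Xi^2/\operatorname{var}\Xi,\qquad(\Sigma^{-1}\mathbf x)_2=\tilde\Xi/\operatorname{var}\Xi .$$
Therefore $\epsilon'v_q\to1/\operatorname{var}\Xi$ and $\epsilon'b_q\to c_\infty/\operatorname{var}\Xi$.

Finally, for $p=Q(q)$ we have $2\lambda_B=(2Q'b_q/v_q+Q'')/Q'^2$. Substituting the three penalties proves (ii). ∎

### A.4. Proof of Theorem 3.1

By (9), $|\hat\beta_{-j}-\hat\beta|=O_p(\sqrt m\,\zeta_j/n)$. The denominator of $t_n^2$ is therefore $O_p(1/n)$, and $t_n^2\to\infty$. With (5), the same bound gives $\sum_jD_j(0)=O_p(1)$.

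Since $\mathrm{CV}(\lambda_{cv})\le\mathrm{CV}(0)$, (7) yields $L(\hat\beta_{cv})\ge L(\hat\beta)-O_p(1)$. By (4), $\hat\beta_{cv}-\beta_n=O_p(n^{-1/2})$. Stationarity and (5) then give $\lambda_{cv}|p_\gamma(\hat\gamma_{cv})|=O_p(\sqrt n)$, that is, $\lambda_{cv}=O_p(\sqrt n|\theta_n|)$. So, for large $M$, $\lambda_{cv}$ lies in the range of Lemma A.1(a) with probability arbitrarily close to one.

If $\theta_n\to0$, the lemma shows that, with probability tending to one, $B_n<0$ and $\mathrm{CV}'>0$ throughout this range. Hence $\lambda_{cv}=0=\lambda_J^+$, and both expansions hold exactly.

If $\theta_n\to\theta_0\ne0$, then $\lambda_J=O_p(1)$, and $\mathrm{CV}'(\lambda)$ has the sign of
$$\lambda\{1+o_p(1)\}-2\lambda_J+o_p(1).$$
This gives $\lambda_{cv}=2\lambda_J^++o_p(1)$ and, with the limits in the lemma, (ii) and (iii). Finally, (9) at $t=0$ gives $p(\hat\theta_\lambda)=p(\hat\theta)-\lambda V_n\{1+o_p(1)\}$, which proves the second expansion. ∎

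### A.5. Proof of Proposition 3.2

Optimality implies that $(u_i-u_j)(T_i-T_j)\ge0$, and that each non-zero $T_j$ has the sign of $u_j$. If $T_i>0>T_j$, then
$$(u_i-u_j)(T_i-T_j)\ge u_iT_i+u_jT_j .$$
When both signs occur, every non-zero entry belongs to such a pair. Hence $G\le-\sum_jT_j^2<0$, which proves (i).

For (ii), suppose that $\nu>0$, $T\ne0$ and $G(u,T)\ge\max\{0,G(u,u)\}$. We shall find an isolated entry. By (i) and symmetry, assume that $T\ge0$. Rescale so that $2\nu/3=2^{-4/3}$, and put $r=u-T$. Stationarity and comparison with $x=0$ give the following facts.

- On $\mathcal A=\{i:T_i>0\}$ we have $T_i\ge\frac12$, $r_i=\frac12(2T_i)^{-1/3}\le\frac12$ and $f_i:=u_i-1\ge0$. There $r_i$ is a decreasing function of $u_i$.
- On $\mathcal N=\{j:T_j=0\}$ we have $e_j:=1-u_j\ge0$.

By assumption,
$$0\ge G(u,u)-G(u,T)=\sum_jr_j^2-2\sum_{i<j}(u_i-u_j)(r_i-r_j).\tag{12}$$
Pairs within $\mathcal A$ contribute non-negatively to the right side, so $k=|\mathcal N|\ge1$.

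Let $\sigma=\sum_{\mathcal N}e_j$ and $e=\max_{\mathcal N}e_j$. Let $\bar f$ be the mean of the $f_i$, and $Q=\sum_{\mathcal A}(f_i-\bar f)^2$. Within $\mathcal A$ we have $(u_i-u_j)(T_i-T_j)\ge(u_i-u_j)^2$. Hence
$$0\le G(u,T)\le\sum_{i\in\mathcal A}T_i\{2-2\sigma-T_i-2(k-1)f_i\}-2|\mathcal A|Q.\tag{13}$$
Since $T_i\ge\frac12$, this forces $\sigma\le\frac34$.

*Step 1: $e>\frac23$.* Suppose not. Then $\sum e_j^2\le e\sigma\le\frac12$. The terms of (12) that involve only $\mathcal N$ add up to
$$k-2\sigma+2\sigma^2-(2k-1)\sum e_j^2\ge k-\tfrac12-\tfrac12(2k-1)=0 .$$
Apart from the pairs within $\mathcal A$, what remains is the sum over $i\in\mathcal A$ of
$$r_i^2+2\sum_{j\in\mathcal N}(u_i-u_j)(u_j-r_i).\tag{14}$$
A summand in (14) can be negative only if $e_j>\frac12$, which holds for at most one $j$. In that case $\frac13\le u_j<r_i$, so $r_i=1/(3y)$ for some $y\in[\frac23,1]$. Then $T_i=27y^3/16$, and (14) is at least
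$$r_i^2-2(u_i-\tfrac13)(r_i-\tfrac13)=r_i^2\{1-2(1-y)^2-\tfrac{81}8y^4(1-y)\}.$$
The function $y^4(1-y)$ increases up to its maximum at $y=0.8$. So the two subtracted terms are at most $0.223$ and $0.747$ on $[\frac23,0.71]$, and at most $0.169$ and $0.830$ on $[0.71,1]$. Thus (14) is always positive, contradicting (12).

*Step 2: the entry $1-e$ is isolated.* Since $\sigma>\frac12$, the function $x(2-2\sigma-x)$ decreases for $x\ge\frac12$. So (13) gives
$$(k-1)\bar f+2Q\le\tfrac34-\sigma<\tfrac1{12}.$$
The sum of squares of the other $K-1$ entries about $1+\bar f$ is at most
$$Q+\{\sigma-e+(k-1)\bar f\}^2\le\tfrac1{24}+(\tfrac34-e)^2\le\tfrac7{144}.$$
Their sum of squares about their own mean is no larger. That mean exceeds $1-e$ by at least $e-(\sigma-e)/(K-1)\ge\frac58$. Since $\frac7{144}<\frac18(\frac58)^2$, the entry is isolated. ∎

### A.6. Proof of Theorem 3.2

Here $I$ is diagonal. Use the coordinates $x=\sqrt n\,I^{1/2}(\beta-\beta^\circ)$, in which all fits are $O_p(1)$. Let $Z$ be the coordinate vector of $\hat\beta$, and put $U_j=I^{-1/2}S_j$. By (5),
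$$L(x)=L(Z)-\tfrac12|x-Z|^2+o_p(1),\qquad Z_3=h+K^{-1/2}\sum_jU_{j3}+o_p(1).$$
So $Z_3$ is asymptotically $N(h,1)$, and the likelihood ratio statistic is $Z_3^2+o_p(1)$.

**A gap.** On bounded sets, each of $L$ and $L-R_j$ has gradient $\hat x-x+o_p(1)$, where $\hat x$ is its own maximiser. Let $\mathcal P(x_3)$ be any non-negative multiple of the penalty, and let $x$ be a penalised maximiser with $x_3>0$. Stationarity, (2) and comparison with $(x_1,x_2,0)$ give
$$\hat x_3-x_3+o_p(1)=\mathcal P'(x_3)=\{\tfrac23+o_p(1)\}\frac{\mathcal P(x_3)}{x_3},\qquad0\le\frac{\mathcal P(x_3)}{x_3}\le\hat x_3-\frac{x_3}2+o_p(1).$$
The case $x_3<0$ is symmetric. Therefore, uniformly in $\lambda$,
$$x_3=0,\quad\text{or }x_3\text{ lies between }\hat x_3/2\text{ and }\hat x_3\text{ up to }o_p(1).\tag{15}$$
Each $\hat x_3$ is asymptotically normal, and if $K\to\infty$ all of them equal $Z_3+o_p(1)$. Non-zero values of $x_3$ are thus bounded away from zero in probability. In particular, with probability tending to one, all fits at $\lambda=\omega_0n$ are normal.

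**The case of fixed $K$.** The variables $z_j=h+\sqrt K\,U_{j3}$ are asymptotically independent $N(h,K)$. Let $u_j$ and $T_j(\lambda)$ be the third coordinates of $\hat\beta_{-j}$ and $\hat\beta_{-j,\lambda}$. By (5), up to $o_p(1)$,
$$u_j=\frac1{K-1}\sum_{i\ne j}z_i,\qquad z_j=u_j-\sum_i(u_j-u_i),\qquad Z_3=\bar u .$$
The first two coordinates of a training fit change by only $o_p(1)$ with $\lambda$. So (5) gives
$$\mathrm{CV}(\omega_0n)-\mathrm{CV}(\lambda)=\frac1{2K}\sum_jT_j(2z_j-T_j)+o_p(1)=\frac{G(u,T(\lambda))}{2K}+o_p(1).$$
Also, $t_n^2$ is asymptotically the squared Student statistic of $z_1,\dots,z_K$. The quantity
$$G(u,u)=K\bar u^2-(2K-1)\sum_j(u_j-\bar u)^2$$
is positive exactly when that statistic exceeds $c_K$.

Isolation is invariant under a common affine map of the entries, so in the limit $u_j$ is isolated if and only if $z_j$ is. This means that the squared externally studentised residual of $z_j$ is at least $8(K-1)(K-2)/K$. Some entry is therefore isolated with probability at most $\varepsilon_K$. The stated bound on $\varepsilon_K$ holds because $d/(d+\mathrm{St}_d^2)$ has the $\mathrm{Beta}(d/2,1/2)$ law, which is stochastically larger than $\mathrm{Beta}(d/2,1)$.

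By the almost sure representation theorem, we may treat the uniform remainders as tending to zero, the fits as bounded, and $u$ as converging. Outside an event of probability at most $\varepsilon_K$, the limit $u$ has distinct non-zero entries, none isolated, and $G(u,u)\ne0$.

Consider any limit point $T$ of $T(\lambda_{cv})$. Pass to a subsequence on which $n^{-1/3}\lambda_{cv}$ converges in $[0,\infty]$. If this limit is infinite, then $T=0$. Otherwise $T$ is as in Proposition 3.2, with $\nu$ proportional to the limit. In either case $G(u,T)\ge\max\{0,G(u,u)\}$. By Proposition 3.2(ii), $T=0$ or $\nu=0$.

Suppose that $G(u,u)<0$. Then $T=0$, and by (15) all training fits are eventually exactly normal. Hence $\mathrm{CV}(\lambda_{cv})=\mathrm{CV}(\omega_0n)$, so $\lambda_{cv}=\omega_0n$ and (a) holds.

Suppose that $G(u,u)>0$. Then $\nu=0$, so $\lambda_{cv}=o(n^{1/3})$. By Proposition 3.2(i) the $u_j$ share a sign, say positive. For $\lambda\le\lambda_{cv}$, each training fit stays in a shrinking neighbourhood of the unpenalised one. There, by (3) and (6), the Hessian of the objective in $x$ tends to minus the identity. The first equality in (10) therefore applies, with $\partial_3R_j\to\bar u-u_j$. For some $C>0$, uniformly on $[0,\lambda_{cv}]$,
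$$n^{1/3}\,\mathrm{CV}'(\lambda)\to C\sum_j(\bar u-u_j)u_j^{-1/3}.$$
The limit is positive because $u^{-1/3}$ is strictly decreasing. Hence $\lambda_{cv}=0$ eventually. Finally, $n^{1/3}B_n$ tends to a positive multiple of $\sum_j(u_j^{2/3}-\bar u^{2/3})$, which is negative by concavity. So (b) holds.

**The case $K\to\infty$.** Let $x$ and $x^{(j)}$ be the full and training fits at the same $\lambda$, and put $\Delta_j=\sqrt K(x-x^{(j)})$. By (5), the first two rows of (6) and stationarity,
$$KD_j=U_j^T\Delta_j+o_p(\zeta_j|\Delta_j|),\qquad\Delta_{jl}=U_{jl}+o_p(\zeta_j+|\Delta_j|)\quad(l=1,2).\tag{16}$$
Note that $|U_j|\le C\xi_j$. There are three possibilities.

1. *Both third coordinates vanish.* Then $KD_j=U_{j1}^2+U_{j2}^2+o_p(\zeta_j^2)$.

2. *Neither vanishes.* Take $\mathcal P=\lambda p$. By (15) and stationarity, the two coordinates have the same sign, and $\mathcal P'(y)/y\le1+o_p(1)$ at both. By (2), $-\frac13-o_p(1)\le\mathcal P''\le0$ between them. Subtracting the third stationarity equations gives, at an intermediate point,
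$$(1+\mathcal P'')\Delta_{j3}=U_{j3}+o_p(\zeta_j+|\Delta_j|).$$
Hence $KD_j\ge|U_j|^2-o_p(\zeta_j^2)$. At $\lambda=0$ we have $\Delta_j=U_j+o_p(\zeta_j)$ and $KD_j=|U_j|^2+o_p(\zeta_j^2)$.

3. *Exactly one vanishes.* Then $|\Delta_{j3}|\ge\sqrt K\{|Z_3|/2-o_p(1)\}$. Call fold $j$ *typical* if $\xi_j\le M$ and $|U_{j3}|\ge1/M$. For such a fold, (16) gives
$$|KD_j|\ge\{1/M-o_p(1)\}|\Delta_{j3}|-O_p(1).$$
But $D_j\ge0$ by (7). So $KD_j\to+\infty$ uniformly over typical folds, and eventually $KD_j\ge|U_j|^2$.

The variable $U_{13}$ has an atomless limit law. It is normal if $m\to\infty$, and a non-constant polynomial in $m$ normal variables otherwise. The $\xi_j$ have bounded fourth moments. By the law of large numbers, for any $\epsilon>0$ we can choose $M$ so that
$$K^{-1}\sum_{j\text{ typical}}U_{jl}^2\ge1-\epsilon-o_p(1),\qquad l=1,2,3.$$
For the other folds we use $D_j\ge0$. Since $\epsilon$ is arbitrary, we obtain, uniformly in $\lambda$,
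$$\mathrm{CV}(\lambda)+L(\hat\beta)\ge\tfrac12(Z_3-x_3)^2+2+\mathbf 1\{x_3\ne0\}-o_p(1).\tag{17}$$
At $\lambda=0$ every fold is of the second kind, and the left side is $3+o_p(1)$. At $\lambda=\omega_0n$ every fold is of the first kind, and the left side is $Z_3^2/2+2+o_p(1)$. Moreover $K^{-1}\sum_j\Delta_{j3}^2\to1$ at $\lambda=0$. Hence $t_n^2=Z_3^2+o_p(1)$, while $c_K\to2$.

The limit law of $Z_3^2$ has no atom at $2$, so the following holds outside an event of vanishing probability. If $Z_3^2<2$, then (17) forces $x_3=0$ at $\lambda_{cv}$, which is (a). If $Z_3^2>2$, it forces $x_3=Z_3+o_p(1)$. Stationarity then gives $\mathcal P'(x_3)=o_p(1)$, that is, $\lambda_{cv}=o_p(n^{1/3})$. Lemma A.1(b) shows that $B_n<0$ and that $\mathrm{CV}'>0$ on this range. Hence $\lambda_{cv}=0$, which is (b). ∎

### A.7. Proof of Theorem 3.3

Every sequence of true values has a subsequence to which Theorem 3.1 or Theorem 3.2 applies. This proves (i).

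For (ii), use Proposition 3.1(i) to choose $\bar\theta$ with $\lambda_B<0$ on $0<|\theta|\le\bar\theta$. AIC selects the skew normal model exactly when the likelihood ratio statistic exceeds $2$. Along subsequences on which $\sqrt n\,\theta_n^3$ has a finite limit, the claim follows from Theorem 3.2.

If $n\theta_n^6\to\infty$, the statistic diverges by (4), so $\hat\beta_{AIC}=\hat\beta$ with probability tending to one. Along a further subsequence on which $\theta_n$ converges, Theorem 3.1(i) or (ii) gives $P(\hat\beta_{cv}=\hat\beta)\to1$. ∎
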